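# Quadratically Convergent Active Subspace Selection for Dirty Statistical Models without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proximal Newton methods for "dirty" statistical estimators that solve their subproblems on active subspaces. The main theorem of Hsieh, Dhillon, Ravikumar, Becker and Olsen asserts an asymptotic quadratic rate for such a method under strong convexity, strict complementarity and exact solves. We show that this theorem fails for the nuclear norm, and that no proper subspace chosen from the iterate and its gradient gives a uniform superlinear rate while the remaining directions are frozen. We propose to eliminate these directions by partial minimization instead. The resulting method converges globally and quadratically for arbitrary closed convex regularizers, with inexact solves. It needs no strict complementarity, no uniqueness of the components and no error bound, and its rate constant depends on neither the regularizers nor the dimension. For an $m\times p$ low-rank component, the subspace eventually has dimension $j(m+p-j)$, where $j$ is the number of singular values of the optimal gradient that equal the penalty. We prove a matching lower bound on this dimension.

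## 1 Introduction

Many high-dimensional models describe a parameter as a sum of components with different structures. A precision matrix with hidden variables is sparse plus low-rank [4], and the coefficients of related regression tasks are sparse plus row-sparse [11]. The corresponding estimators solve

$$\min_{\theta=[\theta^{(1)},\dots,\theta^{(k)}]}F(\theta):=\mathcal L(A\theta)+\mathcal R(\theta),\qquad \mathcal R(\theta)=\sum_{r=1}^k\mathcal R_r(\theta^{(r)}).\tag{1}$$

Here $\mathcal L$ is a smooth convex loss, each $\mathcal R_r$ is closed, proper and convex, and $A$ is linear. We write $\bar\theta=A\theta$. The basic case is $\bar\theta=\sum_r\theta^{(r)}$, but $A$ may also contain a design matrix of any rank.

The QUIC & DIRTY algorithm [9], which builds on [10], minimizes a quadratic model of (1) over a small *free* subspace and freezes the other directions. Its main result [9, Theorem 3] asserts asymptotic quadratic convergence for decomposable norms. It assumes a strongly convex loss with Lipschitz Hessian, exact solves and strict complementarity.

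Other fast rates either work in the full space or assume a regular solution. Full-space proximal Newton methods converge quadratically under strong convexity [15], and in $\bar\theta$ when the Hessian has a constant null space [22]. They converge superlinearly or quadratically under error bounds [14, 23]. Newton methods on an identified manifold [2, 13] have small subproblems, but need strict complementarity and a second-order or growth condition. Generalized Newton methods such as [8] rely on regularity conditions like tilt stability. Nghia, Vo and Vu [18, 19] recently obtained quadratic rates on reduced sets without strict complementarity, for *polyhedral* regularizers and tilt-stable, hence unique, minimizers. Safe screening and working sets [6, 12, 17] discard inactive constraints, which does not directly reduce the continuum of constraints behind the nuclear norm. Spectral Frank–Wolfe [5] uses low-rank subproblems and converges linearly under strict complementarity.

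Our **algorithmic contribution** is a different treatment of the fixed subspace. We linearize the loss along it, using a dual feasible point, and minimize it out. The subproblem then lives on the free subspace alone, and it keeps the curvature of the regularizer that freezing distorts. We give a selection rule for every decomposable norm.

Our **theoretical contribution** is the estimate $\varepsilon_{t+1}\le C\varepsilon_t^2$ for a computable gap $\varepsilon_t$. It holds at every iteration and requires none of the above conditions on the solution or the regularizers. For latent variable graphical models, $C$ is an absolute constant. To our knowledge, this is the first quadratic rate with low-dimensional subproblems for the nuclear norm that makes no regularity assumption on the solution. Lower bounds show that freezing cannot achieve it and that our subspace dimension is optimal for a subspace fixed in advance.

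The method combines several known ideas. The partial minimization is the $\mathcal U$-Lagrangian of [16], taken at a dual iterate. Thresholding dual values by a duality gap comes from [17], and the damped dual step comes from [12]. Null steps are standard in bundle methods, and the outer analysis follows the self-concordant pattern of [21]. The new estimate on which the result rests is Lemma 1. Its exponent $3/2$ also appears in Anitescu's method for degenerate nonlinear programs [1].

**Outline of the paper.** Section 2 states the assumptions and Section 3 describes the method. Section 4 gives the convergence theorems and lower bounds, and Section 5 treats two applications. The proofs are in the Appendix.

## 2 Background and Applications

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Also, $\|d\|_H^2=\langle d,Hd\rangle$, and $f^*$ is the convex conjugate of $f$.

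**Decomposable norms.** Following [3, 9], a norm $\|\cdot\|_{\mathcal A}$ with dual norm $\|\cdot\|_{\mathcal A}^*$ is decomposable if each $x\ne0$ has a subspace $\mathcal T$ and a vector $e\in\mathcal T$ with

$$\partial\|x\|_{\mathcal A}=\{e+w:\ w\in\mathcal T^\perp,\ \|w\|^*_{\mathcal A}\le1\}.\tag{2}$$

Examples are the $\ell_1$, group $\ell_2$ and nuclear norms.

**The loss.** We make the following assumption throughout, where $\theta_0$ is the starting point.

**Assumption 1.** *$F$ has a minimizer, $F(\theta_0)<\infty$, and $\mathcal L$ is convex and $C^2$ on its open domain. There is $\kappa>0$ such that, whenever $F(\theta)\le F(\theta_0)$, the matrix $H=\nabla^2\mathcal L(\bar\theta)$ is positive definite, and every $d$ with $\kappa\|d\|_H\le\frac12$ satisfies $\bar\theta+d\in\operatorname{dom}\mathcal L$ and*

$$(1-\kappa\|d\|_H)H\preceq\nabla^2\mathcal L(\bar\theta+d)\preceq(1+\kappa\|d\|_H)H.\tag{3}$$

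If $\mathcal L$ is $\mu$-strongly convex with $M$-Lipschitz Hessian, as in [9], any positive $\kappa\ge M\mu^{-3/2}$ works. By compactness, some $\kappa$ also works if the sublevel set is compact and $\nabla^2\mathcal L$ is positive definite and locally Lipschitz.

**Applications.** Two cases will serve as examples. Neither loss is globally strongly convex.

- Gaussian graphical models with latent variables [4]. For $\Sigma\succeq0$ and $\lambda_S,\lambda_L>0$, the problem is
$$\min_{L\succeq0,\ S-L\succ0}-\log\det(S-L)+\langle\Sigma,S-L\rangle+\lambda_S\|S\|_1+\lambda_L\operatorname{tr}L.\tag{4}$$
- Multi-task learning [11], with logistic loss in the coefficients $S+B$ and penalty $\lambda_S\|S\|_1+\lambda_B\|B\|_{1,\infty}$.

## 3 Our proposed framework

We maintain a primal point $\theta$ and a dual point $\nu$, which estimates the optimal gradient. Put $z(\nu)=-A^T\nu$, and call $\nu$ *feasible* if $\mathcal R^*(z(\nu))<\infty$. For norms, $\nu=0$ is feasible.

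### 3.1 Quadratic Approximation

Let $q$ be the second-order Taylor polynomial of $\mathcal L$ at $\bar\theta_t$, with Hessian $H=H_t$. The model problem and its dual minimize, respectively,

$$Q(\theta)=q(A\theta)+\mathcal R(\theta),\qquad \Phi(\nu)=q^*(\nu)+\mathcal R^*(z(\nu)).$$

With $D(\theta,z)=\mathcal R(\theta)+\mathcal R^*(z)-\langle z,\theta\rangle\ge0$, their duality gap is

$$\Gamma(\theta,\nu):=Q(\theta)+\Phi(\nu)=\tfrac12\|\nabla q(A\theta)-\nu\|_{H^{-1}}^2+D(\theta,z(\nu)).\tag{5}$$

We measure progress by the gap of the model centered at $\theta$ itself:

$$\mathcal E(\theta,\nu)=\tfrac12\|\nabla\mathcal L(\bar\theta)-\nu\|^2_{\nabla^2\mathcal L(\bar\theta)^{-1}}+D(\theta,z(\nu)),\qquad \varepsilon_t=\mathcal E(\theta_t,\nu_t).$$

Thus $\varepsilon_t=\Gamma(\theta_t,\nu_t)$, and $\varepsilon_t=0$ implies that $\theta_t$ is optimal.

### 3.2 Active Subspace Selection

We require only one property of the free subspace $\mathcal S$.

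**Definition 1.** *A subspace $\mathcal S$ has* margin $\tau>0$ *at $z\in\operatorname{dom}\mathcal R^*$ if $\mathcal R^*(z+w)\le\mathcal R^*(z)$ for all $w\in\mathcal S^\perp$ with $\|w\|\le\tau$.*

The whole space has every margin, and a product of subspaces with margin $\tau$ has margin $\tau$. So we may treat one component at a time. In the following *standard rules*, $\lambda$ is the penalty and $z$ is the relevant component of $z(\nu)$.

- **Sums of block norms**, including $\ell_1$. Choose $c$ such that each dual block norm is at most $c\|\cdot\|$. Keep the blocks of $z$ whose dual norm exceeds $\lambda-c\tau$.
- **Nuclear norm** on $\mathbb R^{m\times p}$. Let $U,V$ hold the $j$ singular vector pairs of $z$ with singular value above $\lambda-\tau$. Take $\mathcal S=\{UB^T+B'V^T\}$, with $B,B'$ arbitrary. Its dimension is $j(m+p-j)$.
- **Trace on $p\times p$ positive semidefinite matrices.** Let $U$ hold the $j$ eigenvectors of $z$ with eigenvalue above $\lambda-\tau$. Take $\mathcal S=\{UB^T+BU^T\}$, of dimension $jp-j(j-1)/2$.

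We call the thresholded quantities the *dual values* of $z$, and set $c=1$ in the two matrix cases. In each case $\mathcal R_r^*$ is the indicator of the set where all dual values are at most $\lambda$. A perturbation $w\in\mathcal S^\perp$ acts only on the discarded part and raises its dual values by at most $c\|w\|$. Hence the margin is $\tau$.

There is also a rule for any decomposable norm. Suppose $\|\cdot\|^*_{\mathcal A}\le c\|\cdot\|$ and $c\tau\le\lambda$; for larger $\tau$, use the whole space. Put $w_0=z$. For $l=1,2,\dots$, while $s_l:=\|w_{l-1}\|_{\mathcal A}^*>\lambda-c\tau$, do the following:

1. Choose $x_l\neq0$ with $\langle w_{l-1},x_l\rangle=s_l\|x_l\|_{\mathcal A}$.
2. Take $(\mathcal T_l,e_l)$ from (2) at $x_l$, and set $w_l=w_{l-1}-s_le_l$.

**Proposition 1.** *If $\|z\|^*_{\mathcal A}\le\lambda$, this procedure stops, and $\mathcal S=\sum_l\mathcal T_l$ has margin $\tau$ at $z$ for the regularizer $\lambda\|\cdot\|_{\mathcal A}$.*

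The proof, in Appendix 6.5, is in the spirit of the geometric spectral theorem of [7].

**Eliminating the fixed subspace.** Fix a feasible $\nu$ and put $z=z(\nu)$. Let $P$ be the orthogonal projector onto $\mathcal S$, and let $P^\perp=I-P$. We replace $Q$ by

$$Q_{\mathcal S}(\theta)=q(AP\theta)+\mathcal R(\theta)-\langle z,P^\perp\theta\rangle .$$

Minimizing $Q_{\mathcal S}$ is a problem on $\mathcal S$:

$$\min_{u\in\mathcal S}\ q(Au)+\mathcal R_{\mathcal S}(u),\qquad \mathcal R_{\mathcal S}(u)=\inf_{v\in\mathcal S^\perp}\{\mathcal R(u+v)-\langle z,v\rangle\}.\tag{6}$$

Section 5 computes $\mathcal R_{\mathcal S}$ for the standard rules. With $\zeta=Pz(\nu')+P^\perp z$, the dual objective of (6) is $\Phi_{\mathcal S}(\nu')=q^*(\nu')+\mathcal R^*(\zeta)$, and the gap is

$$\Gamma_{\mathcal S}(\theta,\nu'):=Q_{\mathcal S}(\theta)+\Phi_{\mathcal S}(\nu')=\tfrac12\|\nabla q(AP\theta)-\nu'\|^2_{H^{-1}}+D(\theta,\zeta).\tag{7}$$

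A **pass** from $\nu$, with margin $\tau$ and tolerance $\eta>0$, has three steps:

1. Select $\mathcal S$ with margin $\tau$ at $z$.
2. Find $(\theta^+,\nu')$ with $\Gamma_{\mathcal S}(\theta^+,\nu')\le\eta$.
3. Put $b=\|P^\perp(z(\nu')-z)\|$ and $s=b/(\tau+b)$. Return $\theta^+$ and $\nu^+=(1-s)\nu'+s\nu$.

Step 2 is always possible. Since $q$ is finite everywhere, Fenchel's duality theorem [20, Corollary 31.2.1] gives $\inf Q_{\mathcal S}=-\min\Phi_{\mathcal S}$. This value is finite because $\mathcal R$ is proper and $\Phi_{\mathcal S}(\nu)=\Phi(\nu)<\infty$.

**Lemma 1.** *Let $K\ge\|H^{1/2}A\|_2$. Suppose that $\Gamma(\theta,\nu)\le\varepsilon$ for some $\theta$, and that $0<\rho:=K\sqrt\varepsilon/\tau\le1/32$.*

*(a) A pass with $\eta\le\rho\varepsilon$ returns a pair with*
$$\Gamma(\theta^+,\nu^+)\le8\rho\varepsilon=8K\varepsilon^{3/2}/\tau,\qquad\|\nu^+-\nu\|_{H^{-1}}\le2\sqrt\varepsilon.$$

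*(b) If $\eta\le\rho^2\varepsilon$ and $\mathcal S=\mathcal S_0+A^THA\,\mathcal S_0+\operatorname{span}\{A^T(\nabla q(0)-\nu)\}$, where $\mathcal S_0$ has margin $\tau$, then $\Gamma(\theta^+,\nu^+)\le32\rho^2\varepsilon$.*

The proof is in Appendix 6.1. Two passes have order $9/4$. The excess over order 2 allows the margin to tend to zero, so no spectral gap needs to be known.

---

**Algorithm 1: Proximal Newton method with subspace elimination**

**Input:** $\theta_0$, a feasible $\nu_0$, and any $\beta>0$.

**For** $t=0,1,\dots$, while $\varepsilon_t>0$:

1. Form the model at $\bar\theta_t$, choose a positive $K_t\ge\|H_t^{1/2}A\|_2$, and set
$$\tilde\varepsilon_t=\min\{\varepsilon_t/32,\ \beta\varepsilon_t^2\},\qquad\tau_t=K_t\max\{32\,\varepsilon_t^{1/2},\ 8\beta^{-2/5}\varepsilon_t^{1/10}\}.$$
2. Starting from $\nu_t$, make two successive passes with margin $\tau_t$ and tolerance $\tilde\varepsilon_t/32$. Call the final output $(\hat\theta,\nu_{t+1})$.
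3. Put $\Delta_t=F(\theta_t)-Q(\hat\theta)$. If $\Delta_t\le\tilde\varepsilon_t$, set $\theta_{t+1}=\theta_t$.
4. Otherwise set $\theta_{t+1}=\theta_\alpha:=\theta_t+\alpha(\hat\theta-\theta_t)$, for the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$F(\theta_\alpha)\le F(\theta_t)-\alpha\Delta_t/2\quad\text{and}\quad\mathcal E(\theta_\alpha,\nu_{t+1})\le8\varepsilon_t.\tag{8}$$

---

## 4 Convergence

All minimizers of $F$ have the same image $\bar\theta^\star$, since otherwise $\mathcal L(A\,\cdot)$ would be strictly convex on a segment of minimizers. The components need not be unique. Write

$$F^\star=\min F,\quad H_\star=\nabla^2\mathcal L(\bar\theta^\star),\quad z^\star=-A^T\nabla\mathcal L(\bar\theta^\star),\quad N=1024\kappa^2(F(\theta_0)-F^\star).$$

We assume that the algorithm does not stop at an exact solution. We begin with global convergence.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined, $F(\theta_t)$ is nonincreasing, and $\varepsilon_t\le2^{4N-t}\varepsilon_0$. Whenever $\kappa^2\varepsilon_t\le1/256$,*

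$$F(\theta_t)-F^\star\le2\varepsilon_t,\qquad\|\bar\theta_t-\bar\theta^\star\|_{H_\star}^2\le48\varepsilon_t.\tag{9}$$

The proof is in Appendix 6.2. Next we determine the size of the subproblems.

**Theorem 2.** *Suppose component $r$ uses a standard rule. Let $\gamma>0$ be the distance from $\lambda$ to the largest dual value of $z^{\star(r)}$ below $\lambda$, with $\gamma=\infty$ if there is none. If $\kappa^2\varepsilon_t\le1/256$ and $c\tau_t\le\gamma/2$, then in both passes of iteration $t$:*

- *the block rule keeps exactly the blocks whose dual value at $z^{\star(r)}$ is $\lambda$;*
- *in the matrix rules, $j$ equals the multiplicity of $\lambda$ among the dual values of $z^{\star(r)}$.*

*If $(K_t)$ is bounded, this holds for all large $t$.*

The proof is in Appendix 6.3. A bounded choice of $K_t$ exists because $H_t\to H_\star$. Under strict complementarity, these blocks form the support of the solution and $j$ is its rank. We now state the main result.

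**Theorem 3.** *Let Assumption 1 hold, and put $C=2048\kappa^2+4\beta$. For arbitrary closed proper convex regularizers, and any subspaces with the prescribed margins, Algorithm 1 satisfies*

$$\varepsilon_{t+1}\le C\varepsilon_t^2\qquad\text{for every }t\ge0.$$

*With $T=\lceil4N+\log_2\max\{1,2C\varepsilon_0\}\rceil$, for every $i\ge0$,*

$$F(\theta_{T+i})-F^\star\le\frac2C\,2^{-2^i},\qquad\|\bar\theta_{T+i}-\bar\theta^\star\|^2_{H_\star}\le\frac{48}C\,2^{-2^i}.$$

*The same conclusions, and Theorem 1, hold if step 2 makes a single pass on the subspace of Lemma 1(b), with $\tau_t=K_t\max\{32\sqrt{\varepsilon_t},\sqrt{32/\beta}\}$.*

The proof is in Appendix 6.4. The rate is Q-quadratic in the gap and R-quadratic in $\bar\theta_t$ and $F(\theta_t)$. The single-pass variant uses dimension at most $2\dim\mathcal S_0+1$, but lacks the closed forms of Section 5. These theorems bound the number of subproblems and their eventual dimension. They do not bound the work of the inner solver, and early subspaces may be large.

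**Lower bounds.** The algorithm of [9] does not have such a rate, even at a regular solution.

**Proposition 2.** *There is a nuclear norm problem with a strongly convex quadratic loss and strict complementarity for which the following holds. From starting points arbitrarily close to the solution, Algorithm 1 of [9], with exact solves and Armijo parameter at most $1/2$, satisfies $\|\bar\theta_t-\bar\theta^\star\|\ge c_04^{-t}$ for some $c_0>0$ and all $t$. This holds for its selection rule (14), and for its Definition 1 with $\mathcal T$ as specified in its Section 2.*

The proof is in Appendix 6.6. Thus [9, Theorem 3] is false as stated. The next theorem shows that enlarging the free subspace does not restore a uniform rate.

Fix $1\le j<\min(m,p)$. In $\mathbb R^{m\times p}$, let $X_0=\operatorname{diag}(I_j,0)$ and $E=e_1e_1^T$. Let $\mathcal C_h$ consist of the objectives $F=\mathcal L+\|\cdot\|_*$ with $\mathcal L$ quadratic,

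$$\nabla\mathcal L(X_0)=-X_0-hE,\qquad\tfrac12I\preceq\nabla^2\mathcal L\preceq3I.$$

A rule that sees only the iterate $X_0$ and its gradient picks the same subspace for all of them.

**Theorem 4.** *There is an absolute constant $h_0>0$ such that the following holds for $0<h\le h_0$. Every $F\in\mathcal C_h$ has a unique, strictly complementary minimizer of rank $j$, and $F(X_0)-\min F\le h^2$. Moreover:*

*(a) For every proper subspace $\mathcal S$, some $F\in\mathcal C_h$ satisfies $F(X)-\min F>10^{-8}h^2$ for all $X\in X_0+\mathcal S$.*

*(b) If $\dim\mathcal S<j(m+p-j)$, there are two members of $\mathcal C_h$ whose Hessians act identically on $\mathcal S$, such that every matrix $X$ has error above $10^{-8}h^2$ for at least one of them.*

*(c) For every $F\in\mathcal C_h$, one standard pass from $\nu=-X_0$, with $\tau=1$ and $\eta=h^3$, uses dimension $j(m+p-j)$ and has error at most $14h^3$.*

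The proof is in Appendix 6.7. By (a), freezing even one direction can limit a step to a constant factor of progress. By (b), the dimension in Theorem 2 cannot be lowered for a step that accesses the Hessian on one subspace chosen in advance.

## 5 Applications

### 5.1 GMRF with Latent Variables

In (4), put $Y=S-L$. The objective is closed and coercive, so it has a minimizer. For $r=\|d\|_H=\|Y^{-1/2}dY^{-1/2}\|\le1/6$, we have $(1-r)Y\preceq Y+d\preceq(1+r)Y$. Hence

$$(1-3r)H\preceq(1+r)^{-2}H\preceq\nabla^2\mathcal L(Y+d)\preceq(1-r)^{-2}H\preceq(1+3r)H.$$

Assumption 1 therefore holds with $\kappa=3$. With $\beta=1$, Theorem 3 gives $\varepsilon_{t+1}\le18436\,\varepsilon_t^2$ for every dimension, sample covariance and pair of penalties. One may take $K_t=\sqrt2\|Y_t^{-1}\|_2$.

**Active subspace.** Here $z(\nu)=(-\nu,\nu)$. We keep the entries of $\nu$ with absolute value above $\lambda_S-\tau$, and the eigenvectors $U\in\mathbb R^{p\times j}$ of $\nu$ with eigenvalue above $\lambda_L-\tau$.

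**The low-rank part.** Write $u=UMU^T+BU^T+UB^T$ with $U^TB=0$. For $v\in\mathcal S^\perp$, the Schur complement criterion says that $u+v\succeq0$ exactly when $M\succeq0$, $\operatorname{range}B^T\subseteq\operatorname{range}M$ and $v\succeq BM^\dagger B^T$. Since $\lambda_LI-\nu\succeq0$, the choice $v=BM^\dagger B^T$ is optimal in (6). On this domain,

$$\mathcal R_{\mathcal S}(u)=\lambda_L\operatorname{tr}M+\operatorname{tr}\big(M^\dagger B^T(\lambda_LI-\nu)B\big).$$

This is a convex function of $O(jp)$ variables. The recovered matrix $(UM+B)M^\dagger(UM+B)^T$ has rank at most $j$. Freezing $v=0$ would force $B=0$ and prevent the range from rotating.

The rectangular nuclear norm reduces to this computation. Write $\|X\|_*$ as the minimum of $\frac12\operatorname{tr}\Theta$ over $\Theta\succeq0$ with off-diagonal block $X$, and replace $U$ by $\operatorname{diag}(U,V)$. This represents $\mathcal R_{\mathcal S}$ with $O(j(m+p))$ variables.

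### 5.2 Multi-task learning with superposition-structured regularizers

Let $A$ map $(S,B)$ to the vector of signed predictions, and let $\mathcal L(y)=\sum_i\log(1+e^{-y_i})$. Sublevel sets are compact and $\nabla^2\mathcal L\succ0$. So Assumption 1 holds for every design, including those with more features than samples.

For block norms, $v=0$ is optimal in (6), and $\mathcal R_{\mathcal S}=\mathcal R$ on $\mathcal S$. The method then becomes a screened proximal Newton method, close to [12, 17]. Elimination matters when a component, such as a low-rank one, is not block separable.

## 6 Appendix

### 6.1 Proof of Lemma 1

*Proof.* We use $\|A^Tv\|\le K\|v\|_{H^{-1}}$ and $\|HAx\|_{H^{-1}}\le K\|x\|$. Put $z'=z(\nu')$, $a=\nabla q(AP\theta^+)$ and

$$\delta=\Gamma_{\mathcal S}(\theta^+,\nu)=\tfrac12\|a-\nu\|_{H^{-1}}^2+D(\theta^+,z)<\infty.$$

For $w\in\mathcal S^\perp$ with $\|w\|\le\tau$, the margin gives $0\le D(\theta^+,z+w)\le\delta-\langle w,\theta^+\rangle$. Maximizing $\langle w,\theta^+\rangle$ and substituting back, we obtain

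$$\|P^\perp\theta^+\|\le\delta/\tau,\qquad D(\theta^+,z+w)\le2\delta.\tag{10}$$

Now take $w=\tau P^\perp(z'-z)/b$, or $w=0$ if $b=0$. Then $sw=(1-s)P^\perp(z'-z)$, so

$$z(\nu^+)=(1-s)\zeta+s(z+w).\tag{11}$$

We first bound $\delta$. By (11), convexity and the margin,

$$\Phi(\nu^+)\le(1-s)\Phi_{\mathcal S}(\nu')+s\Phi(\nu).$$

In particular, $\nu^+$ is feasible. Since $\Gamma(\theta,\nu^+)\ge0$, we have $\Phi(\nu)-\Phi(\nu^+)\le\varepsilon$. Also, $\Phi(\nu)-\Phi_{\mathcal S}(\nu')=\delta-\Gamma_{\mathcal S}(\theta^+,\nu')\ge\delta-\eta$. Hence $(1-s)(\delta-\eta)\le\varepsilon$, that is,

$$\delta\le\eta+\varepsilon(1+b/\tau).$$

By (7), $\|\nu'-\nu\|_{H^{-1}}\le\sqrt{2\delta}+\sqrt{2\eta}$, and $b$ is at most $K$ times this. Since $\eta\le\varepsilon/32$, the ratio $\xi=\delta/\varepsilon$ satisfies

$$\xi\le1+\tfrac1{32}\big(1+\sqrt{2\xi}+\tfrac14\big).$$

Using $\sqrt{2\xi}\le1+\xi/2$ gives $\xi\le9/8$. Consequently $\|\nu'-\nu\|_{H^{-1}}\le2\sqrt\varepsilon$ and $s\le b/\tau\le2\rho$. This proves the bound on $\nu^+-\nu$.

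We now bound the two terms of (5). By (10), (11) and convexity,

$$D(\theta^+,z(\nu^+))\le D(\theta^+,\zeta)+2s\delta.$$

For the other term,

$$\nabla q(A\theta^+)-\nu^+=(1-s)(a-\nu')+s(a-\nu)+HAP^\perp\theta^+.$$

The last two summands have total $H^{-1}$-norm at most $s\sqrt{2\delta}+K\delta/\tau\le\frac{33}8\rho\sqrt\varepsilon$. Using $\frac12(x+y)^2\le x^2+y^2$ and (7), we conclude that

$$\Gamma(\theta^+,\nu^+)\le2\eta+\tfrac94s\varepsilon+18\rho^2\varepsilon.\tag{12}$$

This is at most $(2+\frac92+\frac{18}{32})\rho\varepsilon\le8\rho\varepsilon$, which proves (a).

For (b), note that $\mathcal S\supseteq\mathcal S_0$ has margin $\tau$. Let $P_0$ project onto $\mathcal S_0$. The argument for (10) gives $\|(P-P_0)\theta^+\|\le\|P_0^\perp\theta^+\|\le\delta/\tau$. Write

$$\nu'-\nu=(\nu'-a)+(\nabla q(0)-\nu)+HAP_0\theta^++HA(P-P_0)\theta^+.$$

The map $P^\perp A^T$ annihilates the two middle terms. So $b\le K\sqrt{2\eta}+K^2\delta/\tau$, and $s\le(\sqrt2+\frac98)\rho^2\le3\rho^2$. Now (12) proves (b). □

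### 6.2 Proof of Theorem 1

For $r=\|d\|_H\le1/(2\kappa)$ and $y=\bar\theta_t+d$, condition (3) and integration give

$$|\mathcal L(y)-q(y)|\le\frac{\kappa r^3}6,\qquad\|\nabla\mathcal L(y)-\nabla q(y)\|_{H^{-1}}\le\frac{\kappa r^2}2,\qquad\tfrac12H\preceq\nabla^2\mathcal L(y)\preceq\tfrac32H.\tag{13}$$

Call iteration $t$ *long* if $\Delta_t>\tilde\varepsilon_t$ and $\kappa^2\Delta_t>1/256$.

**Lemma 2.** *The line search terminates, and $F(\theta_{t+1})\le F(\theta_t)$. In a long iteration, $F$ decreases by at least $1/(1024\kappa^2)$, $\kappa^2\varepsilon_t>1/256$, and $\varepsilon_{t+1}\le8\varepsilon_t$. In any other iteration,*

$$\varepsilon_{t+1}\le\min\{\varepsilon_t/2,\ (4\beta+72\kappa^2)\varepsilon_t^2\}.$$

*Proof.* We drop the index $t$ from scalars. Put $\omega=8K\sqrt\varepsilon/\tau=\min\{\frac14,(\beta\varepsilon)^{2/5}\}$, so that $\tilde\varepsilon=\omega^{5/2}\varepsilon$. By Lemma 1(a), the first pass leaves a gap of at most $\omega\varepsilon$. Apply the lemma again with this bound, for which $\rho=\omega^{3/2}/8$. The tolerance $\tilde\varepsilon/32$ is small enough both times, and we get

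$$\Gamma(\hat\theta,\nu_{t+1})\le\tilde\varepsilon.\tag{14}$$

Since $Q(\theta_t)=F(\theta_t)$, we have $\Delta=\varepsilon-\Gamma(\hat\theta,\nu_t)\le\varepsilon$ and $\Gamma(\theta_t,\nu_{t+1})\le\Delta+\tilde\varepsilon$. If $\Delta\le\tilde\varepsilon$, then $\varepsilon_{t+1}\le2\tilde\varepsilon$, and the claim follows.

Suppose $\Delta>\tilde\varepsilon$. Apply (5) at $\hat\theta$ and at $\theta_t$, both with $\nu_{t+1}$. The triangle inequality gives

$$\|A(\hat\theta-\theta_t)\|_H\le\sqrt{2\Delta}+\sqrt{4\Delta}\le\sqrt{12\Delta}.$$

Let $\alpha\in(0,1]$ satisfy $\alpha\kappa\sqrt\Delta\le1/16$, and put $r=\|A(\theta_\alpha-\theta_t)\|_H$. Then $r^2\le12\alpha^2\Delta$ and $\kappa r\le1/4$. By (13) and convexity of $Q$,

$$F(\theta_\alpha)\le F(\theta_t)-\alpha\Delta+\kappa r^3/6\le F(\theta_t)-\alpha\Delta/2,$$

$$\mathcal E(\theta_\alpha,\nu_{t+1})\le4\Gamma(\theta_\alpha,\nu_{t+1})+\tfrac12\kappa^2r^4\le4(1-\alpha)\Delta+4\tilde\varepsilon+72\kappa^2\alpha^4\Delta^2.\tag{15}$$

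The last term is at most $\frac9{32}\Delta$, so every such $\alpha$ satisfies (8).

If the iteration is not long, then $\alpha=1$ is accepted, and (15) gives both bounds on $\varepsilon_{t+1}$. If it is long, the accepted $\alpha$ exceeds $1/(32\kappa\sqrt\Delta)$. Then $F$ decreases by at least $\sqrt\Delta/(64\kappa)\ge1/(1024\kappa^2)$. The remaining claims follow from $\Delta\le\varepsilon$ and (8). □

*Proof of Theorem 1.* By Lemma 2, at most $N$ iterations are long. If $n$ of the first $t$ are long, then $\varepsilon_t\le8^n2^{-(t-n)}\varepsilon_0\le2^{4N-t}\varepsilon_0$.

Now let $\kappa^2\varepsilon_t\le1/256$. Write $g=\|\nabla\mathcal L(\bar\theta_t)-\nu_t\|_{H^{-1}}$ and $D_t=D(\theta_t,z(\nu_t))$, so that $\varepsilon_t=g^2/2+D_t$. For any $\theta$, put $d=\bar\theta-\bar\theta_t$ and $r=\|d\|_H$. Since $D\ge0$,

$$\mathcal R(\theta)-\mathcal R(\theta_t)\ge-\langle\nu_t,d\rangle-D_t.$$

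If $\kappa r\le1/2$, then (13) gives

$$F(\theta)-F(\theta_t)\ge r^2/4-gr-D_t.\tag{16}$$

On the segment from $\theta_t$ to a minimizer, the left side is nonpositive. Since $gr\le r^2/8+2g^2$, every point of this segment with $\kappa r\le1/2$ has $r^2\le32\varepsilon_t$, and hence $\kappa^2r^2\le1/8$. By continuity, $\kappa r$ never reaches $1/2$ on the segment.

Thus $\|\bar\theta^\star-\bar\theta_t\|_H^2\le32\varepsilon_t$, and $H_\star\preceq\frac32H$ gives the second bound in (9). The right side of (16) is at least $-g^2-D_t\ge-2\varepsilon_t$, which gives the first. □

### 6.3 Proof of Theorem 2

*Proof.* Let $r=\|\bar\theta^\star-\bar\theta_t\|_H\le\sqrt{32\varepsilon_t}$, and let $g$ be as above. By (13),

$$\|\nu_t-\nabla\mathcal L(\bar\theta^\star)\|_{H^{-1}}\le g+r+\kappa r^2/2\le9\sqrt{\varepsilon_t}.$$

By Lemma 1(a), both passes therefore select at a point $z$ with $\|z-z^\star\|\le11K_t\sqrt{\varepsilon_t}\le\tau_t/2$. Dual values are $c$-Lipschitz; for ordered singular values and eigenvalues this is Weyl's inequality.

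A dual value equal to $\lambda$ at $z^\star$ is thus at least $\lambda-c\tau_t/2$ at $z$, and is kept. By optimality, no dual value at $z^\star$ exceeds $\lambda$. So every other one is at most $\lambda-\gamma+c\tau_t/2\le\lambda-c\tau_t$ at $z$, and is discarded. Finally, $\tau_t\to0$ when $(K_t)$ is bounded, by Theorem 1. □

### 6.4 Proof of Theorem 3

*Proof.* In a long iteration, Lemma 2 gives $\varepsilon_{t+1}\le8\varepsilon_t\le2048\kappa^2\varepsilon_t^2$. In any other it gives $\varepsilon_{t+1}\le(4\beta+72\kappa^2)\varepsilon_t^2$. Hence $C\varepsilon_{t+1}\le(C\varepsilon_t)^2$ for all $t$.

By Theorem 1, $C\varepsilon_T\le1/2$, so $C\varepsilon_{T+i}\le2^{-2^i}$. In particular $\kappa^2\varepsilon_{T+i}\le1/256$, and (9) gives the stated bounds.

In the single-pass variant, $\rho\le1/32$ and $\rho^2\varepsilon_t=\tilde\varepsilon_t/32$, so Lemma 1(b) gives (14). This is the only property of step 2 used in Appendix 6.2 and above. □

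### 6.5 Proof of Proposition 1

*Proof.* We use two facts about a pair $(\mathcal T,e)$ given by (2) at a point $x$.

(i) *If $w\in\mathcal T^\perp$, then $\|se+w\|^*_{\mathcal A}\le\max\{|s|,\|w\|_{\mathcal A}^*\}$.* Scale so that the maximum is 1. Then $e+w$ and $-(e-w)$ lie in the dual unit ball, and $se+w$ lies between them.

(ii) *If $v\in\partial\|x\|_{\mathcal A}$ and $\|v\pm v'\|^*_{\mathcal A}\le1$, then $v'\in\mathcal T^\perp$.* Indeed, $\langle v\pm v',x\rangle\le\|x\|_{\mathcal A}=\langle v,x\rangle$ forces $\langle v',x\rangle=0$. So $v+v'$ is also a subgradient, and (2) applies.

By construction, $v_l=w_{l-1}/s_l\in\partial\|x_l\|_{\mathcal A}$. Hence $w_l\in\mathcal T_l^\perp$ and $s_{l+1}\le s_l\le\lambda$.

We claim that $e_l,w_l\in\mathcal T_i^\perp$ for $i<l$. By induction, $v_l\in\mathcal T_i^\perp$. Fact (i) at $x_i$ gives $\|v_l\pm e_i\|_{\mathcal A}^*\le1$, and fact (ii) at $x_l$ gives $e_i\in\mathcal T_l^\perp$. Then (i) at $x_l$ gives $\|e_i\pm e_l\|_{\mathcal A}^*\le1$, and (ii) at $x_i$ gives $e_l\in\mathcal T_i^\perp$. Therefore $w_l=w_{l-1}-s_le_l\in\mathcal T_i^\perp$ as well.

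The $e_l$ are nonzero and mutually orthogonal, so the procedure stops after some number $J$ of steps. Let $w\in\mathcal S^\perp$ with $\|w\|\le\tau$. Then $\|w_J+w\|_{\mathcal A}^*\le\lambda$. Apply (i) to $w_{l-1}+w=s_le_l+(w_l+w)$ for $l=J,\dots,1$. This gives $\|z+w\|_{\mathcal A}^*\le\lambda$. □

### 6.6 Proof of Proposition 2

*Proof.* Take one component in $\mathbb R^{3\times1}$, where the nuclear norm is $\|x\|$. Let $\lambda=1$ and

$$\mathcal L(x)=\tfrac12\|x-e_1\|_H^2-\langle e_1,x\rangle,\qquad H=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad J_\pm=\begin{pmatrix}1&0&0\\0&3&\pm1\\0&\pm1&3\end{pmatrix}.$$

Then $F$ is 1-strongly convex, its minimizer is $e_1$, and $\nabla^2F(e_1)=J_+$. Since $\nabla\mathcal L(e_1)=-e_1$, the strict complementarity condition (16) of [9] holds with left side zero.

Write $g_t=\nabla F(x_t)$, and use hats for normalized vectors. Suppose $0\ne g_t\perp x_t$. Both $\nabla\mathcal L(x_t)=g_t-\hat x_t$ and $x_t-\nabla\mathcal L(x_t)$ have norm above 1. Hence both rules of [9] select $\mathcal S_t=\operatorname{span}\{x_t,g_t\}$.

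The loss is quadratic, so the subproblem minimizes $F$ over $\mathcal S_t$. Its step $d$ has predicted decrease $\delta=\langle\nabla\mathcal L(x_t),d\rangle+\|x_t+d\|-\|x_t\|$, and optimality gives $\delta\le-\|d\|_H^2$. Thus $F(x_t+d)-F(x_t)=\delta+\frac12\|d\|_H^2\le\delta/2$, and the unit step is accepted.

Fix a small absolute constant $\gamma>0$, and consider the property

$$g_t\perp x_t,\qquad0<\|g_t\|\le\gamma,\qquad\operatorname{dist}(\hat g_t,\{\pm e_2,\pm e_3\})\le\gamma.\tag{17}$$

Under (17), strong convexity bounds both $\|x_t-e_1\|$ and $\|d\|$ by $\|g_t\|$. In the orthonormal frame $(\hat x_t,\hat g_t,\hat x_t\times\hat g_t)$, we therefore have $g_{t+1}=g_t+(J_\pm+O(\gamma))d$.

The third coordinate of $d$ vanishes. So do the first two coordinates of $g_{t+1}$, because $g_{t+1}\perp\mathcal S_t$. It follows that $d=-g_t/3+O(\gamma\|g_t\|)$ and $\|g_{t+1}\|=(\frac13+O(\gamma))\|g_t\|$. For small $\gamma$,

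$$\tfrac14\|g_t\|\le\|g_{t+1}\|\le\tfrac12\|g_t\|,\qquad\hat g_{t+1}=\pm\hat x_t\times\hat g_t,\qquad g_{t+1}\perp x_{t+1}.\tag{18}$$

For small $s>0$, the implicit function theorem gives $x_0=e_1+O(s)$ with

$$\nabla F(x_0)=s\Big(e_2-\frac{\langle e_2,x_0\rangle}{\langle e_1,x_0\rangle}e_1\Big).$$

Then (17) holds at $t=0$ and $t=1$, with $\hat g_0=e_2+O(s)$ and $\hat g_1=\pm e_3+O(s)$.

Suppose (17) holds up to time $t\ge1$. By (18), $\hat g_{t-1}=\pm\hat x_{t-1}\times\hat g_t$. So, up to sign, $\hat g_{t+1}$ and $\hat g_{t-1}$ differ by at most $\|\hat x_t-\hat x_{t-1}\|=O(2^{-t}s)$. These differences sum to $O(s)$, uniformly in $t$. For $s$ small relative to $\gamma$, property (17) thus holds for all $t$.

Hence $\|g_t\|\ge4^{-t}\|g_0\|$. Since $\nabla F$ is Lipschitz near $e_1$, the claim follows. □

### 6.7 Proof of Theorem 4

*Proof.* Here $A=I$ and $Q=F$. For $\nu=-X_0$, equation (5) gives $\Gamma(X_0,\nu)=\frac12\|hE\|_{H^{-1}}^2\le h^2$, so $F(X_0)-\min F\le h^2$.

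By strong convexity, the unique minimizer satisfies $\|X^\star-X_0\|\le2h$, and so $\|\nabla\mathcal L(X^\star)+X_0\|\le7h$. For small $h$, the matrix $X^\star$ has rank at least $j$, and at most $j$ singular values of the gradient exceed $1/2$. Therefore $X^\star$ has rank $j$ and is strictly complementary. Part (c) is Lemma 1(a) with $\varepsilon=h^2$ and $K=\sqrt3$.

**A family of instances.** Partition matrices after $j$ rows and columns. Let $\mathcal T=\{Y:Y_{22}=0\}$, which has dimension $j(m+p-j)$. For $Y\in\mathcal T$ with $\|Y\|\le2h$, define

$$\Psi(Y)=X_0+Y+\operatorname{diag}\big(0,\ Y_{21}(I+Y_{11})^{-1}Y_{12}\big).$$

The last term has derivative $O(h)$, with an absolute constant. So for small $h_0$ the map $\Psi$ is 2-Lipschitz, and $\Psi(Y)$ has rank $j$ with nonzero singular values at least $1/2$.

For such a matrix $X$, let $\Omega(X)$ be obtained by replacing the nonzero singular values by 1. It is the Euclidean projection of $2X$ onto the spectral unit ball, so $\Omega$ is 2-Lipschitz on these matrices.

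For $V\in\mathcal T$ with $\|V\|\le1/14$, put

$$X_V=\Psi(hE+hV),\qquad d=X_V-X_0,\qquad g=X_0+hE-\Omega(X_V).$$

Comparing with $V=0$ gives $\|d-hE\|\le h/7$ and $\|g-hE\|\le2h/7$. Thus $\|g-d\|\le\|d\|/2$. Adding a scaled reflection to the identity, we obtain a symmetric operator $H_V$ with spectrum in $[\frac12,\frac32]$ and $H_Vd=g$.

Let $F_V\in\mathcal C_h$ have Hessian $H_V$. Its loss has gradient $-\Omega(X_V)$ at $X_V$, so $X_V$ is its minimizer, and

$$F_V(X)-\min F_V=\tfrac12\|X-X_V\|_{H_V}^2+\|X\|_*-\langle\Omega(X_V),X\rangle\ge\tfrac14\|X-X_V\|^2+\|\Pi_VX\|_*.\tag{19}$$

Here $\Pi_VX$ is the compression of $X$ to the orthogonal complements of the column and row spaces of $X_V$. The inequality follows by maximizing $\langle Z,X\rangle\le\|X\|_*$ over $Z\in\partial\|X_V\|_*$. Set $\sigma=10^{-4}$.

**Part (a).** Take $0\ne W\perp\mathcal S$. Let $\mu$ be the maximum of $|\langle W,X_V-X_0\rangle|$ over the admissible $V$.

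Choosing $V$ in a single block, with both signs, gives $\mu\ge h\|W_{ab}\|/14$ for $ab\in\{11,12,21\}$. Next let $u,v$ be top singular vectors of $W_{22}$, and take $V_{11}=0$, $V_{21}=\pm ue_1^T/20$ and $V_{12}=\pm e_1v^T/20$. The alternating sum over the four sign choices cancels the constant and linear terms. It gives

$$\mu\ge\frac{h^2\|W_{22}\|_2}{400(1+h)}\ge\frac{h^2\|W_{22}\|_2}{800}.$$

In particular, $\mu>0$.

Fix $V$ attaining $\mu$. Suppose that some $X\in X_0+\mathcal S$ has error at most $\sigma^2h^2$ for $F_V$, and put $Y=X-X_V$. By (19), $\|Y\|\le2\sigma h$ and $\|\Pi_VX\|_*\le\sigma^2h^2$.

The matrices $B_1=(X_V)_{21}(X_V)_{11}^{-1}$ and $B_2=(X_V)_{11}^{-1}(X_V)_{12}$ have Frobenius norm at most $h$. The matrices $(-B_1\ \ I)$ and $\binom{-B_2}{I}$ annihilate $X_V$ from the left and the right, respectively. Therefore

$$Y_{22}-B_1Y_{12}-Y_{21}B_2+B_1Y_{11}B_2=(-B_1\ \ I)\,(\Pi_VX)\binom{-B_2}{I}.$$

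It follows that $\|Y_{22}\|_*\le2\sigma^2h^2+6\sigma h^2\le8\sigma h^2$. Since $\langle W,X-X_0\rangle=0$,

$$\mu=|\langle W,Y\rangle|\le2\sigma h\big(\|W_{11}\|+\|W_{12}\|+\|W_{21}\|\big)+8\sigma h^2\|W_{22}\|_2\le6484\,\sigma\mu<\mu.$$

This contradiction proves (a).

**Part (b).** Since $\dim\mathcal S<\dim\mathcal T$, there is a unit matrix $W\in\mathcal T\cap\mathcal S^\perp$ with $\langle W,E\rangle\ge0$. Take $V=W/14$ and

$$F'(X)=F_V(X)+\tfrac12\langle W,X-X_0\rangle^2.$$

Then $F'\in\mathcal C_h$, and the two Hessians act identically on $\mathcal S$. Put $\mu=\langle W,X_V-X_0\rangle\in[h/14,15h/14]$, $s=\mu/23$ and $\tilde X=\Psi(hE+hV-sW)$. We have $\|\tilde X-X_V\|\le2s$ and $\langle W,\tilde X-X_0\rangle=\mu-s$.

Since $\langle\Omega(\tilde X)-\Omega(X_V),X_V\rangle\le0$, the identity in (19) gives

$$F_V(\tilde X)-\min F_V\le3s^2+\langle\Omega(\tilde X)-\Omega(X_V),\tilde X-X_V\rangle\le11s^2.$$

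Hence

$$\min F'\le\min F_V+11s^2+\tfrac12(\mu-s)^2=\min F_V+\mu^2/2-\mu^2/46.$$

If $X$ has error at most $\sigma^2h^2$ for $F_V$, then $\|X-X_V\|\le2\sigma h\le28\sigma\mu$. So $F'(X)\ge\min F_V+\mu^2/2-28\sigma\mu^2$. Its error for $F'$ is therefore at least $\mu^2/92>\sigma^2h^2$, which proves (b). □
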